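\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Convergence Proof for Parallel Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Shotgun, the parallel coordinate descent algorithm
of Bradley, Kyrola, Bickson and Guestrin, converges at rate $O(d/(PT))$ with
$P$ parallel updates. The proof covers their whole range $P<2d/\rho+1$ and
rests on one factorization. Our bound multiplies the initial objective by a
factor $\kappa$, absent from the published statement, which grows near the end
of the range. Two small examples show that, without this factor, the statement
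is false both when read literally and in the generality claimed for it.
For $P\le d/(2\rho)+1$, we also prove the published bound with its exact
constants. One narrower reading of that bound remains open for larger $P$.
\end{abstract}

\section{Introduction}

Sparse models such as the Lasso and $L_1$-regularized logistic regression are
often fitted one weight at a time. \citet{bradley} proposed \emph{Shotgun},
which updates $P$ random weights at once without shortening the steps. Their
main result, Theorem~3.2, asserts a speedup linear in $P$ up to a limit set by
a spectral radius $\rho$.

The shortest analyses of coordinate descent that we know track the objective
plus the squared distance to a minimizer \citep{sst,luxiao}.
\citet{tappenden} extend this approach to parallel updates. They obtain both
descent and the rate from one inequality with a free comparison point, but they
shrink the step to offset interference between updates, which Shotgun does not
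do.

Analyses that allow the full step need more work. \citet{scherrer} prove a
descent estimate, relate the size of the update to the optimality gap through a
bound on all iterates, and solve a quadratic recurrence. \citet{salzo}, whose
work is closest to ours, handle long steps on random sets of coordinates. They
combine descent with a quasi-Fej\'er inequality whose error terms must be shown
to be summable.

We show that the full step needs no additional argument. In
Sec.~\ref{sec:analysis}, we give the objective a weight $\kappa$ in the usual
potential. With the right weight, the expected change factors, and its sign can
be read off from the update rule. There is no separate descent estimate, error
sequence or bound on the iterates. The potential and the free comparison point
come from the works above; our contribution is the weighting and factorization.
The proof invokes no earlier result.

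The published theorem needs a correction, so we state exactly what we prove.
On its whole range of $P$, we prove its bound with $\kappa$ multiplying the
initial objective. In Sec.~\ref{sec:examples}, we identify a sign error in the
published lemma and give counterexamples to the bound without $\kappa$. In
Sec.~\ref{sec:constant}, we recover that bound on the first quarter of the
range. Sec.~\ref{sec:discussion} describes the case we do not settle.

\section{$L_1$-Regularized Loss Minimization}

Let $A\in\reals^{n\times d}$ have columns of unit norm, let $L\ge0$ be a convex
differentiable loss, and let $\lambda\ge0$. The problem is to minimize
$\sum_i L((Aw)_i,y_i)+\lambda\|w\|_1$. As in \citet{sst} and \citet{bradley},
we write $w=u-v$ with $u,v\ge0$. Setting $N=2d$, $x=(u,v)$ and
$\hat A=[A,-A]$ gives
\begin{equation}\label{eq:objective}
  \min_{x\in\reals^N_+}\; F(x)=\sum_{i=1}^n L\big((\hat Ax)_i,y_i\big)
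  +\lambda\sum_{j=1}^N x_j .
\end{equation}
The matrix $M=\hat A^T\hat A$ has unit diagonal. We write $\rho$ for its
largest eigenvalue. This is twice the largest eigenvalue of $A^TA$, and
$2\le\rho\le N$. Unmarked norms are Euclidean.

\subsection{Sequential Coordinate Descent}

At a point $x\ge0$ with gradient $g=\nabla F(x)$, the proposed change to weight
$j$ is
\begin{equation}\label{eq:update}
  \delta_j=\max\{-x_j,\,-g_j/\beta\},
\end{equation}
where $\beta$ bounds the curvature of the loss ($\beta=1$ for squared loss and
$\beta=\frac14$ for logistic loss). The sequential method picks a uniformly
random $j$ and adds $\delta_j\mathbf{e}^j$ to $x$, where $\mathbf{e}^j$ is the
$j$th unit vector. We need only one property of \eqref{eq:update}:
\begin{equation}\label{eq:cases}
  \text{either}\quad g_j+\beta\delta_j=0,
  \qquad\text{or}\quad g_j+\beta\delta_j>0\ \text{ and }\ \delta_j=-x_j .
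\end{equation}

\section{Parallel Coordinate Descent}

Shotgun starts from $x^{(0)}=0$. Each iteration draws $j_1,\dots,j_P$
independently and uniformly from $\{1,\dots,N\}$ and moves from $x$ to
$x+\Delta$, where
\[
  \Delta=\sum_{k=1}^P\delta_{j_k}\mathbf{e}^{j_k}.
\]
Like \citet{bradley}, we first assume that repeated picks never make a weight
negative. After the proof, we remove this assumption by resolving write
conflicts.

\subsection{Shotgun Convergence Analysis}\label{sec:analysis}

Our hypothesis on $F$ is the one used by \citet{bradley}.

\begin{ass}\label{ass:smooth}
$F$ is convex and differentiable, and there is a $\beta>0$ such that, whenever
$x\ge0$ and $x+\Delta\ge0$,
\[
  F(x+\Delta)\le F(x)+\Delta^T\nabla F(x)+\tfrac\beta2\,\Delta^TM\Delta .
\]
\end{ass}

Throughout, $\alpha=P/N$ and $q=(P-1)/N$. The condition $P<2d/\rho+1$ then
reads $q\rho<1$.

\begin{thm}\label{thm:main}
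Suppose that Assumption~\ref{ass:smooth} holds, $x^*$ minimizes
\eqref{eq:objective}, and $P<2d/\rho+1$. For every
$\kappa\ge\frac{1+q}{1-q\rho}$ and every $T\ge0$,
\[
  \E F(x^{(T)})-F(x^*)\le
  \frac{d\,\big(\beta\|x^*\|^2+2\kappa\,(F(x^{(0)})-F(x^*))\big)}{(T+1)P}.
\]
\end{thm}

For $P=1$ we may take $\kappa=1$, which gives the sequential bound of
\citet{sst}. For $P=\lceil d/\rho\rceil$ we may take $\kappa=5/2$, which gives
the dimension-free rate
\[
  \E F(x^{(T)})-F(x^*)\le
  \frac{\rho\,\big(\beta\|x^*\|^2+5F(x^{(0)})\big)}{T+1}.
\]

The proof tracks the potential
\[
  \Phi_z(x)=\kappa\,\big(F(x)-F(z)\big)+\tfrac\beta2\|x-z\|^2 .
\]

\begin{lem}\label{lem:step}
In the setting of Theorem~\ref{thm:main}, one iteration from $x$ satisfies, for
every $z\ge0$,
\[
  \E\,\Phi_z(x+\Delta)\le\Phi_z(x)-\alpha\,\big(F(x)-F(z)\big).
\]
\end{lem}

\noindent\textbf{Proof}:
The matrix $Q=\kappa M+I$ has diagonal entries $\kappa+1$ and largest
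eigenvalue $\kappa\rho+1$. The $P$ summands of $\Delta$ are independent with
mean $\delta/N$. Hence $\E\Delta=\alpha\delta$ and
\begin{equation}\label{eq:moment}
  \E\,\Delta^TQ\Delta
  =\alpha\big[(\kappa+1)\|\delta\|^2+q\,\delta^TQ\delta\big]
  \le 2\alpha\kappa\|\delta\|^2 ,
\end{equation}
because our condition on $\kappa$ says that
$\kappa+1+q(\kappa\rho+1)\le2\kappa$. By Assumption~\ref{ass:smooth},
\begin{align*}
  \E\,\Phi_z(x+\Delta)-\Phi_z(x)
  &\le\E\Big[\Delta^T\big(\kappa g+\beta(x-z)\big)
        +\tfrac\beta2\,\Delta^TQ\Delta\Big]\\
  &\le\alpha\,\delta^T\big(\kappa g+\beta(x-z)+\kappa\beta\delta\big)\\
  &=\alpha\,(g+\beta\delta)^T(\kappa\delta+x-z)\;-\;\alpha\,g^T(x-z).
\end{align*}
The first product is at most zero: by \eqref{eq:cases}, wherever
$g_j+\beta\delta_j$ is nonzero, it is positive and multiplies
$(1-\kappa)x_j-z_j\le0$. Finally, $g^T(x-z)\ge F(x)-F(z)$ by convexity.
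$\blacksquare$

\medskip
\noindent\textbf{Proof (Theorem~\ref{thm:main})}:
Let $\varepsilon_t=\E F(x^{(t)})-F(x^*)$. The lemma with $z=x$ shows that
$\varepsilon_t$ is non-increasing. Now take $z=x^*$ and sum over
$t=0,\dots,T$. Since $\Phi_{x^*}\ge0$,
\[
  \alpha(T+1)\,\varepsilon_T\le\alpha\sum_{t=0}^T\varepsilon_t
  \le\Phi_{x^*}(0)=\kappa\varepsilon_0+\tfrac\beta2\|x^*\|^2 .
  \qquad\blacksquare
\]

\paragraph{Write conflicts.}
Suppose that a processor redraws whenever its index is already taken. The picks
then form a uniformly random set of size $P$, and no weight can become
negative. We call this rule \emph{distinct picks}. Put $q'=(P-1)/(N-1)$ and
$\sigma=q'(\rho-1)$. We still have $\E\Delta=\alpha\delta$, and
\[
  \E\,\Delta^TQ\Delta
  =\alpha\big[(1-q')(\kappa+1)\|\delta\|^2+q'\,\delta^TQ\delta\big]
  \le\alpha(\kappa+1+\kappa\sigma)\|\delta\|^2 .
\]
So the inequality in \eqref{eq:moment}, and with it the lemma and the theorem,
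holds whenever $\sigma<1$ and $\kappa\ge1/(1-\sigma)$. Since $\rho\le N$ gives
$\sigma\le q\rho$, this includes every $P$ and $\kappa$ allowed in
Theorem~\ref{thm:main}.

The threshold $\sigma<1$ and the factor $1/(1-\sigma)$ are not new; both appear
in \citet{scherrer} and \citet{luo}. We also recall them from a later revision
of the Shotgun paper by its own authors, although we have not verified that
text.

\subsection{Published Bound vs.\ Actual Performance}\label{sec:examples}

Theorem~3.2 of \citet{bradley} asserts, for $P<2d/\rho+1$, that
\begin{equation}\label{eq:published}
  \E F(x^{(T)})-F(x^*)\le
  \frac{d\,\big(\beta\|x^*\|^2+2F(x^{(0)})\big)}{(T+1)P}.
\end{equation}
Its proof uses their Lemma~3.3, which bounds the expected change in $F$ by
$\alpha[g^T\delta+\frac\beta2(1-q\rho)\|\delta\|^2]$. The factor should be
$1+q\rho$. Indeed, for the Lasso the expected change is exactly
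$\alpha[g^T\delta+\frac12\|\delta\|^2+\frac q2\,\delta^TM\delta]$, which
exceeds their bound whenever $P>1$ and $\delta\ne0$.

We give two counterexamples to \eqref{eq:published}. Both use squared loss with
$\lambda=0$, $\beta=1$, $y=A\one$, and two features with inner product
$c\in(0,1)$:
\[
  f(w)=\tfrac12(w-\one)^TG\,(w-\one),\qquad
  G=A^TA=\begin{pmatrix}1&c\\c&1\end{pmatrix}.
\]
The minimum is $f(\one)=0$. Both $f(0)$ and the spectral radius of $G$ equal
$1+c$.

\paragraph{Without duplicated features.}
\citet{bradley} also claim their theorem without duplication and, in their
Sec.~3.3, for smooth problems on the orthant. Take $F=f$ on $\reals^2_+$ and
$M=G$, so that $N=2$ replaces $2d$. Then $P=2$ is allowed, and the right side
of \eqref{eq:published} is $(2+c)/(T+1)$.

At the origin, $\delta=(1+c)\one$, so no weight decreases in the first
iteration. Two different picks give $F=c^2(1+c)$, and two equal picks give
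$F=1+c$. For $c=0.9$ and $T=1$, every outcome is at least $1.539$, whereas
\eqref{eq:published} promises $1.45$.

The same example shows that $\kappa$ has the right order. With distinct picks,
$x^{(t)}=(1-(-c)^t)\one$ and $\varepsilon_T=c^{2T}\varepsilon_0$. Here
$\sigma=c$, so take $\kappa=1/(1-c)$ and $T=\lfloor\kappa/4\rfloor$.
Bernoulli's inequality gives $c^{2T}\ge\frac12$, and therefore
\[
  \tfrac18\,\kappa\varepsilon_0\le(T+1)\,\varepsilon_T
  \le1+\kappa\varepsilon_0 ,
\]
where the upper bound is the one proved above. No absolute constant can replace
$\kappa$ for this class of problems.

\paragraph{With duplicated features.}
Read literally, the published theorem concerns \eqref{eq:objective} but takes
$\rho$ to be the spectral radius of $A^TA$ rather than of $M$. For
$F(u,v)=f(u-v)$, it then allows $P=3$, since $3<4/(1+c)+1$. With
$x^*=(1,1,0,0)$ and $T=2$, the right side of \eqref{eq:published} is less than
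$4/3$.

First compute at $c=1$, where $F=r^2/2$ with $r=u_1+u_2-v_1-v_2-2$. Consider
two disjoint events.
\begin{itemize}
\item The first iteration picks $u_1$, $u_2$ and a $v$-weight (probability
$3/16$), and the second picks neither $u$-weight more than once (probability
$11/16$). Then $r$ takes the values $-2,2,-4$, ending with $F=8$.
\item The first iteration picks only $u$-weights and the second only
$v$-weights (probability $1/64$). Then $r$ takes the values $-2,4,-8$, ending
with $F=32$.
\end{itemize}
These events contribute $\frac{33}{32}+\frac12>\frac43$ to $\E F(x^{(2)})$.
Their contribution is continuous in $c$, and $F\ge0$, so \eqref{eq:published}
fails for all $c<1$ close enough to $1$. No weight becomes negative on either
event, so it does not matter how negative weights are repaired elsewhere. With
distinct picks the bound also fails, since the first event then has probability
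$1/2$.

\subsection{Recovering the Published Constant}\label{sec:constant}

We return to \eqref{eq:objective}, with $\rho$ the spectral radius of $M$.
Lemma~\ref{lem:step} gives a better constant if the comparison point is allowed
to move. We borrow this idea from the analysis of subgradient methods by
\citet{zamani}.

\begin{thm}\label{thm:sharp}
In the setting of Theorem~\ref{thm:main}, with independent or distinct picks,
suppose also that $\kappa\ge3/2$. Then the bound holds with its right side
multiplied by $2/3$. In particular, \eqref{eq:published} holds whenever
$P\le d/(2\rho)+1$.
\end{thm}

\noindent\textbf{Proof}:
Let $m_T(x)$ be the expected objective $T$ iterations after a reachable point
$x$. We construct numbers $b_T\ge\kappa$ such that
\begin{equation}\label{eq:induction}
  b_T\,\big(m_T(x)-F(z)\big)\le\Phi_z(x)
  \qquad\text{for all reachable $x$ and all $z\ge0$.}
\end{equation}
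We can take $b_0=\kappa$. Given $b=b_T$, apply \eqref{eq:induction} at
$x+\Delta$ and then Lemma~\ref{lem:step}. After rearranging,
\[
  b\,\big(m_{T+1}(x)-F(x)\big)
  \le(b-\kappa+\alpha)\big(F(z)-F(x)\big)+\tfrac\beta2\|x-z\|^2 .
\]
Choose $s>1$ with $bs^2-\kappa=s(b-\kappa+\alpha)$; such a root exists because
the left side is smaller at $s=1$. Replace $z$ by $x+(z-x)/s$, use convexity,
and multiply by $s^2$:
\[
  bs^2\big(m_{T+1}(x)-F(x)\big)
  \le(bs^2-\kappa)\big(F(z)-F(x)\big)+\tfrac\beta2\|x-z\|^2 .
\]
This is \eqref{eq:induction} for $T+1$, with $b_{T+1}=bs^2$. The equation for
$s$ also gives
\[
  2\alpha=2b(s-1)+2\kappa(1-1/s)\le b_{T+1}-b_T+\kappa\ln(b_{T+1}/b_T).
\]
Summing, and using $\ln t\le t/3+\ln3-1$, we obtain
$2\alpha T\le\frac43b_T-(2-\ln3)\kappa$. Since $\rho\ge2$ forces $P\le d$, we
have $2\alpha\le1\le(2-\ln3)\kappa$. Thus $b_T\ge\frac32\alpha(T+1)$, and
\eqref{eq:induction} with $x=0$ and $z=x^*$ proves the first claim.

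If $P\le d/(2\rho)+1$, then $q\rho\le\frac14$ and $q\le\frac18$, so
$\kappa=3/2$ is allowed. Since $F(x^*)\ge0$, the first claim gives
\eqref{eq:published}. $\blacksquare$

\subsection{Beyond $L_1$}

The proof of Theorem~\ref{thm:main} does not use duplication. It applies to any
$F$ on $\reals^N_+$ that satisfies Assumption~\ref{ass:smooth} with a positive
semidefinite $M$ of unit diagonal, with $N/2$ in place of $d$.

With distinct picks, it also applies to $F=f+h$, where $f$ satisfies the
assumption on $\reals^N$ and $h$ is finite, convex and separable. Let
$g=\nabla f(x)$, and let $\delta$ minimize
$g^T\delta+\frac\beta2\|\delta\|^2+h(x+\delta)$. Then $-(g+\beta\delta)$ is a
subgradient of $h$ at $x+\delta$, so the product in Lemma~\ref{lem:step}
satisfies
\[
  (g+\beta\delta)^T\big((\kappa-1)\delta+(x+\delta-z)\big)
  \le(\kappa-1)h(x)+h(z)-\kappa\,h(x+\delta).
\]
By separability, $h$ adds $\alpha\kappa\,(h(x+\delta)-h(x))$ to the expected
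change in $\Phi_z$. The terms in $h$ therefore total at most
$\alpha(h(z)-h(x))$, and the lemma follows as before. Taking
$h=\lambda\|\cdot\|_1$, $N=d$ and $M=A^TA$ covers Shotgun implemented by soft
thresholding.

\section{Discussion}\label{sec:discussion}

Weighting the objective by $\kappa$ reduces the analysis of Shotgun to a second
moment and a factorization. The resulting bound holds on the whole published
range of $P$, and the order of $\kappa$ cannot be improved under
Assumption~\ref{ass:smooth} alone.

One reading of the published statement is left open. Restrict it to the
duplicated objective \eqref{eq:objective}, and take $\rho$ from the duplicated
matrix, as its authors may well have intended. Our counterexamples do not apply
to this reading. Theorem~\ref{thm:sharp} proves it for $P\le d/(2\rho)+1$, and
for the remaining $P<2d/\rho+1$ whenever
$\beta\|x^*\|^2\ge(4\kappa-6)F(x^{(0)})$ for an allowed $\kappa\ge3/2$. In the
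other cases we prove the bound only with the factor $\kappa$, and we neither
prove nor refute \eqref{eq:published}. Our first example shows that a proof for
the whole range would have to use the pairing of the features, which the
published argument does not.

\end{document}
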